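\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{coro}{\sc Corollary}
\newenvironment{proof}{\par \sc Proof.\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ecc}{ecc}

\begin{document}

\title{Bounded Cycles and Constant Price of Anarchy in the\\
Network Creation Game for $\alpha\geq(1-\eps_0)n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the network creation game, each of $n$ players buys edges at price $\alpha$
and also pays the sum of its distances to the other players. Nash equilibria
are conjectured to be trees for $\alpha>n$. For $\alpha<n$ they can have
biconnected components of linear size, and no constant bound on the price of
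anarchy has been published for any price $\alpha=cn$ with $0<c<1$.
We prove that there are absolute constants $\eps_0>0$ and $C$ with the following
property. If $\alpha\geq(1-\eps_0)n$, then in every biconnected component of a
Nash equilibrium, all but at most $C$ vertices have degree two and buy both of
their edges. In this range, therefore, all cycles have bounded length and the
price of anarchy is bounded by an absolute constant. So the efficiency of
equilibria extends to prices at which they need not be trees.
For $\alpha\geq n$ we deduce that biconnected components have bounded size, as
conjectured by \`Alvarez and Messegu\'e. This reduces the tree conjecture to
finitely many mixed-integer linear programs. The constant $\eps_0$ is very
small, and the tree conjecture itself remains open.
\end{abstract}

\section{Introduction}

The network creation game of Fabrikant et al.~\cite{FLMPS} models a network
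built by selfish agents. Each of $n$ players is a vertex. Player $i$ chooses a
set $s_i$ of incident edges and pays $\alpha>0$ for each of them. The chosen
edges form an undirected graph $G$, and the cost of player $i$ is
\[
  c_i(s)=\alpha|s_i|+\sum_{j=1}^n d(i,j),
\]
where $d$ is the distance in $G$. The two terms are the \emph{creation cost}
and the \emph{usage cost}. We call $G$ a \emph{Nash equilibrium} if no player
can lower its cost by changing its own set of edges. The \emph{social cost} is
$\sum_i c_i(s)$. The \emph{price of anarchy} is the largest ratio between the
social cost of an equilibrium and the minimum social cost.

An equilibrium that is a tree costs at most five times the
optimum~\cite{FLMPS}. This is the main motivation for the \emph{tree
conjecture}, which says that all equilibria are trees when $\alpha>n$. It was
proved for $\alpha\geq12n\lceil\log n\rceil$~\cite{AEEMR}, and then for
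$\alpha>273n$~\cite{MS}, $\alpha\geq65n$~\cite{MMM}, $\alpha>17n$~\cite{AM17},
$\alpha>4n-13$~\cite{BL}, $\alpha>3n-3$~\cite{DV22} and
$\alpha>2n$~\cite{DV24}. Mamageishvili, Mihal\'ak and M\"uller~\cite{MMM} found
equilibria with cycles at $\alpha=n-3$, so this route to a constant price of
anarchy ends at about $\alpha=n$. They also bounded $\alpha$ by solving linear
programs, one family for each girth. That leaves infinitely many cases, unless
the cycles of equilibria are known to be short.

\`Alvarez and Messegu\'e~\cite{AM19} showed that for $\alpha>(1+\gamma)n$ the
size of the biconnected components and the price of anarchy are bounded in
terms of $\gamma>0$. Their bounds tend to infinity as $\gamma\to0$. Their
\emph{biconnected component conjecture} asks for an absolute bound on the size
for all $\alpha>n$. For small prices, Demaine et al.~\cite{DHMZ} proved that
the price of anarchy is constant when $\alpha\leq n^{1-\gamma}$ with $\gamma>0$
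fixed. Alimi et al.~\cite{ABGL} recently showed that it is unbounded for
certain prices $\alpha=o(n)$. Schlegel~\cite{Sch} asked what happens at
$\alpha=cn$ for a fixed $c$, and the case $0<c\leq1$ is left open
in~\cite{ABGL}.

In this paper we show that long cycles and inefficient equilibria disappear
already at a price that is a constant factor below $n$. There is an absolute
constant $\eps_0>0$ such that for $\alpha\geq(1-\eps_0)n$, every biconnected
component of an equilibrium consists of boundedly many vertices together with
vertices of degree two that buy both of their edges
(Theorem~\ref{thm:structure}). The latter can be linearly many
(Proposition~\ref{prop:example}). In this range all cycles have bounded length,
and the price of anarchy is bounded by an absolute constant
(Theorem~\ref{thm:poa}). This answers Schlegel's question for
$1-\eps_0\leq c\leq1$. We then prove the biconnected component conjecture
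(Theorem~\ref{thm:size}) and reduce the tree conjecture to a finite computation
(Corollary~\ref{cor:finite}). Our constants are computable, but far too poor
for that computation to be run.

The proofs in \cite{MS,MMM,AM19} rest on one strategy change: a player sells
two edges and buys one to a central vertex. This saves $\alpha$ and costs up to
about $n$, so it gives no contradiction when $\alpha<n$. We use instead that
the resulting inequality is almost tight. It follows that a typical owner of
two edges has no other edges, and that the distances from its two neighbors to
a random player almost always differ by exactly two. Such owners can copy each
other's strategies, which forces them to form a forest. A weighted count of
edges then shows that this is impossible in a component of large diameter.

\section{Preliminaries}

We fix a sufficiently small absolute constant $\delta>0$ such that $1/\delta$
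is an even integer, and put $\eps=\eps_0=\delta^2$. Constants hidden in
$O(\cdot)$ are absolute and do not depend on $\delta$. We write $\approx$,
$\lesssim$ and $\gtrsim$ for relations that hold up to an additive $O(\delta)$.
An event of probability $O(\delta)$ is \emph{negligible}.

All equilibria with $\alpha>2n$ are trees~\cite[Theorem~1]{DV24}. We therefore
assume in all lemmas that $a:=\alpha/n$ satisfies $1-\eps\leq a\leq2$. Let $H$
be a biconnected component of an equilibrium $G$ with at least three vertices.
Unless stated otherwise, vertices, edges and neighbors are those of $H$. No
edge is bought twice, so we regard an edge bought by $u$ as an \emph{arc}
$(u,v)$ owned by $u$.

Let $w(v)>0$ be the fraction of the players whose closest vertex in $H$ is $v$.
Let $x$ be a random vertex with distribution $w$, and put
\[
  h_v=d(v,x),\qquad D(v)=\E h_v .
\]
If $v$ changes its arcs inside $H$, its usage cost changes by $n$ times the
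change of $D(v)$. We divide all costs by $n$, so that an arc costs $a$. Let $r$
be a vertex minimizing $D$. We write $\E[Y;F]$ for the expectation of $Y$ times
the indicator of the event $F$.

Since $v$ does not gain by buying an arc to $z$,
\begin{equation}\label{eq:buy}
  \E(h_v-1-h_z)^+\leq a\leq 2 .
\end{equation}
For an arc $(v,y)$, let $A(v,y)$ be the event that $x\neq v$ and all shortest
paths from $v$ to $x$ start with this arc. Suppose that some shortest path from
$y$ to $z$ avoids $v$, and let $v$ \emph{swap} $(v,y)$ for $(v,z)$. Its new
distance to $x$ is at most $1+h_z$, because a shortest path from $z$ that goes
from $v$ to $y$ can be rerouted to avoid $v$. Outside $A(v,y)$ the new distance
is also at most $h_v$. Hence
\begin{equation}\label{eq:swap}
  \E(h_v-1-h_z)^+\leq\E[(1+h_z-h_v)^+;A(v,y)] .
\end{equation}
We call the two sides the \emph{savings} and the \emph{increase} of the swap.

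There are no triangles. Indeed, selling an arc $e$ of a triangle costs at most
$\Pr(A(e))$. Two arcs of the triangle have disjoint events $A(e)$: two with the
same owner, or any two if the triangle is directed. This would give $a\leq1/2$.

Let $k(u)$ be the least $k\geq1$ such that the vertices at distance
$1,\ldots,k$ from $u$ induce a connected graph. As $H-u$ is connected,
$k(u)\leq\diam(H)$. A set of vertices is \emph{thin} if, for every $k$, it has
$O(k^2/\eps^2)$ members $u$ with $k(u)\leq k$.

For each vertex $z$ fix a breadth-first-search (BFS) tree $T_z$ rooted at $z$,
and let $\ecc(z)$ be its depth. For an arc $e=(u,v)$, let $T_z(e)$ be the
subtree rooted at $v$ if $v$ is a child of $u$ in $T_z$. Otherwise let $T_z(e)$
be empty. The next lemma is a variant of estimates in \cite[Section~2]{AM19}.

\begin{lemma}\label{lem:move}
Let $u\neq z$ sell a set $S$ of at most three arcs and buy an arc to $z$. If
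$x$ lies in no subtree $T_z(e)$ with $e\in S$, the new distance from $u$ to $x$
is at most $1+h_z$. Otherwise it is at most
\[
  1+h_z+\min\{6k(u),\ 7(\ecc(z)-d(z,u))\}.
\]
\end{lemma}

\begin{proof}
For the first claim, follow $T_z$ to $x$. Start at $u$ if the tree path
contains $u$, and take the new arc to $z$ otherwise.

Let $j=d(z,u)$, $k=k(u)$ and $t=\ecc(z)-j$. A BFS tree rooted at $u$ divides
the vertices at distance $1,\ldots,k$ from $u$ into branches, one for each
neighbor of $u$. The adjacency graph of the branches is connected, and two
neighbors with adjacent branches are within distance $2k-1$ in $H-u$. At most
three neighbors of $u$ lie in the subtrees $T_z(e)$, namely their roots, and
the parent of $u$ is not one of them. So each root is within distance $6k$ in
$H-u$ of a neighbor outside the subtrees. That neighbor has new distance at
most $j+2$ from $u$, and the root has depth $j+1$. This gives the bound with
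$6k$.

Next take a shortest path in $H-u$ from $x$ to a vertex outside the subtrees.
It has at most $2t$ vertices in each subtree. The new distance to $x$ is thus
at most $1+\ecc(z)+6t\leq1+h_z+7t$.
\end{proof}

Let $B_z$ consist of $z$ and all vertices $u$ that own an arc $e$ with
$w(T_z(e))>\eps/(6k(u))$. For $u\notin B_z$, the last term in
Lemma~\ref{lem:move} contributes at most $\eps|S|$ in expectation. The set
$B_z$ is thin. Indeed, by \eqref{eq:buy} a subtree of weight above $\eps/(6k)$
has its root at depth $O(k/\eps)$, and there are $O(k/\eps)$ such roots at each
depth.

Thin sets will be the exceptions in our count, and the next lemma shows that
they are sparse. Its first step is the ball-growing argument of \cite{DHMZ}, as
adapted to biconnected components in \cite{AM19}. A \emph{head} is a vertex
with an incoming arc.

\begin{lemma}\label{lem:thin}
Suppose that $\diam(H)\geq6/\delta$, and let $Y$ be thin. Then at least
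$\delta^{-3}|Y|$ heads are within distance $1/\delta$ of $Y$.
\end{lemma}

\begin{proof}
Let $\beta(R)$ be the least number of heads in a ball of radius $R$. Clearly
$\beta(1)\geq1$. Let $1\leq R\leq\diam(H)/27$ and let $v$ be a vertex. Then
$\Pr(h_v>4R)\geq1/2$, since otherwise a vertex at distance at least
$\diam(H)/2$ from $v$ would save more than $2$ by an arc to $v$. Among the
vertices at distance $4R$ from $v$, take a maximal set $Z$ with pairwise
distances above $2R$. If $h_v>4R$, then $h_v-1-h_z\geq R$ for some $z\in Z$.
So $|Z|\geq R/4$ by \eqref{eq:buy}. The balls of radius $R$ around the members
of $Z$ are disjoint, whence $\beta(5R)\geq\beta(R)R/4$. Thus $\beta$ grows
faster than any polynomial up to radius $i:=1/\delta$. As $\delta$ is small,
\[
  \beta(i/2-1)\geq\delta^{-18}.
\]
This proves the lemma if $m:=|Y|\leq\delta^{-15}$.

Let $m>\delta^{-15}$ and $k=\lfloor m^{1/3}\rfloor$. Discard the members of $Y$
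with $k(u)\leq k$. There are $O(m^{2/3}\delta^{-4})\leq m/2$ of them. Pick a
remaining member $u_0$, and let $Y_R$ be the set of remaining members within
distance $R$ of $u_0$. Some $R\leq2i\log_2m$ satisfies
$|Y_{R+2i}|\leq2|Y_R|$. Note that $R+2i\leq k$.

Let $u\in Y_R$. The vertices at distance $1,\ldots,k$ from $u$ induce at least
two components. Each of them reaches distance $k$, because $H-u$ is connected.
In a component not containing $u_0$, choose a vertex at distance $i/2$ from
$u$, and let $S_u$ be the ball of radius $i/2-1$ around it. This ball lies in
the chosen component. A shortest path from $u_0$ to a vertex of $S_u$ stays
within distance $R+2i$ of $u$, so it passes through $u$. Consequently a vertex
$s$ lies in at most $i$ of the sets $S_u$: all the corresponding $u$ lie on one
shortest path from $u_0$ to $s$, within distance $i$ of $s$.

Hence at least $\delta^{-17}|Y_R|\geq\delta^{-17}|Y_{R+2i}|/2$ heads are within
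distance $i$ of $Y_R$. Remove $Y_{R+2i}$ and repeat. Different rounds count
different heads, so we find at least $\delta^{-17}m/4$ heads in total.
\end{proof}

\section{Bounds on $\alpha$ for existence of long cycles}

We first show that below $\alpha=n$ the size of $H$ cannot be bounded. For
$t=3$ the following equilibrium has the parameters of the example
in~\cite{MMM}.

\begin{proposition}\label{prop:example}
Let $s\geq2$, $t\geq3$, $n=2s+t$ and $\alpha=n-t$. There is a Nash equilibrium
with a biconnected component $K_{2,t}$.
\end{proposition}

\begin{proof}
Two centers buy edges to $s-1$ leaves each, and $t$ further players buy edges
to both centers. A center or a leaf cannot sell an edge without disconnecting
the graph, and each new edge saves it at most $2s=\alpha$. If one of the other
players buys $j$ edges, its usage cost is at least $2(n-1)-j$, with equality
for its present strategy. So $j\geq2$ is no improvement. With a single edge,
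its usage cost grows by $2s$ if the edge goes to a center, by $2s+t-3$ if it
goes to a player of its own kind, and by more than $2s$ if it goes to a leaf.
\end{proof}

We now study the owners of several arcs.

\begin{lemma}\label{lem:two}
If $u\notin B_r$ owns at least two arcs, then it owns exactly two, and
$D(u)+2w(u)\leq D(r)+3\eps$.
\end{lemma}

\begin{proof}
Let $u$ sell $j\in\{2,3\}$ arcs and buy an arc to $r$. For $x=u$ the bound of
Lemma~\ref{lem:move} is too large by at least $2$. Therefore
\[
  (j-1)a\leq1+D(r)+j\eps-2w(u)-D(u).
\]
This is impossible for $j=3$, and for $j=2$ it is the claim.
\end{proof}

We distinguish two cases. Suppose first that for some $z,z'$ all owners of at
least two arcs lie in $B_z\cup B_{z'}$. Then we put $X_0=B_z\cup B_{z'}$ and
say that there are no connectors. Otherwise we put $X_0=\emptyset$, and we call
a vertex a \emph{connector} if it lies outside $B_r$ and has no incoming arc.
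In this second case, for any $z,z'$ some vertex outside $B_z\cup B_{z'}$ can
replace two of its arcs by arcs to $z$ and $z'$. Lemma~\ref{lem:move} and the
choice of $r$ give
\begin{equation}\label{eq:pair}
  M(z,z'):=\E\min(h_z,h_{z'})-D(r)\geq-1-4\eps\qquad\text{for all }z,z'.
\end{equation}

All vertices other than connectors are called \emph{nodes}. Every head is a
node. A connector has exactly two neighbors. They are nodes, and we call them
\emph{partners} of each other. Adjacent nodes are \emph{direct neighbors}. Note
that \eqref{eq:pair} holds whenever partners exist.

\begin{lemma}\label{lem:partners}
Let $v$ and $b$ be partners, and let $U$ be the event $h_b=h_v+2$.
\begin{enumerate}
\item[(i)] $D(v)=D(r)+O(\eps)$ and $M(v,b)=-1+O(\eps)$. Each of the events
$h_b=h_v\pm2$ has probability $1/2+O(\eps)$.
\item[(ii)] If $d(v,z)\leq2$, then $\E[h_z-h_v;U]\gtrsim0$.
\item[(iii)] If $z$ is a partner of $v$ and $z'$ is a partner of $b$, then
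$|h_z-h_{z'}|=2$ with probability $1-O(\eps)$. In particular, $z\neq z'$.
\item[(iv)] If $v$ owns an arc $(v,q)$, then $A(v,q)\setminus U$ is negligible,
and $\Pr(A(v,q))\lesssim\Pr(U,\ h_q=h_v+1)$. In particular,
$\Pr(A(v,q))\lesssim1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For all $z,z'$ we have
\begin{equation}\label{eq:identity}
  \E|h_z-h_{z'}|=(D(z)-D(r))+(D(z')-D(r))-2M(z,z').
\end{equation}
Let $u$ be a connector between $v$ and $b$. By Lemma~\ref{lem:two},
\[
  M(v,b)=D(u)+2w(u)-1-D(r)\leq-1+3\eps .
\]
Since $|h_v-h_b|\leq2$, it follows from \eqref{eq:identity} that $D(v)$ and
$D(b)$ are $D(r)+O(\eps)$, and that $|h_v-h_b|=2$ with probability $1-O(\eps)$.
As $h_v-h_b$ has mean $O(\eps)$, this proves (i).

The difference $\min(h_b,h_z)-\min(h_b,h_v)$ equals $h_z-h_v$ on $U$, and it is
at most $0$ when $h_b=h_v-2$. Its mean is $\gtrsim0$ by \eqref{eq:pair} and
(i). This proves (ii).

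In (iii), we have $|h_z-h_{z'}|\in\{2,6\}$ with probability $1-O(\eps)$ by (i).
Its mean is at most $2+O(\eps)$ by \eqref{eq:pair} and \eqref{eq:identity}.

For (iv), if $h_b=h_v-2$ then a shortest path from $v$ to $x$ passes through
$u$, so $A(v,q)$ fails. On $A(v,q)$ we have $h_q=h_v-1$. Now apply (ii) with
$z=q$, and use $\Pr(U)\approx1/2$.
\end{proof}

Next we show that an owner of two arcs rarely has an incoming arc. Let $X_1$ be
the set of vertices outside $B_r$ that own two arcs and have an in-neighbor
outside $B_r$.

\begin{lemma}\label{lem:anchored}
The set $X_1$ is thin.
\end{lemma}

\begin{proof}
Let $u\in X_1$ have out-neighbors $p$ and $q$. By Lemma~\ref{lem:two},
$D(u)\approx D(r)$ and $w(u)\approx0$. Let $g_u$ be the distance in $H-u$ from
$x$ to the set of in-neighbors of $u$, with $g_u=\infty$ if $x=u$. Define
\[
  P_u=\{g_u<h_u\}\cup\{x=u\},\qquad Q_u=\{g_u\leq h_u\}\cup\{x=u\}.
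\]
Outside $P_u$ we have $\min(h_p,h_q)=h_u-1$.

We claim that $\Pr(Q_u)\geq1/7$. Let $y\notin B_r$ be an in-neighbor of $u$.
Outside $Q_u$ we have $h_y=h_u+1$, so $D(y)\geq D(u)+1-2\Pr(Q_u)$. If $y$ has
no incoming arc, Lemma~\ref{lem:two} applies to $y$ and gives
$\Pr(Q_u)\gtrsim1/2$.

Otherwise let $(v,y)$ be an arc. As there are no triangles, $v\neq p,q$.
Consider four swaps: $y$ swaps $(y,u)$ for an arc to $p$ or to $q$, and $v$
swaps $(v,y)$ for an arc to $p$ or to $q$. For fixed $x$, add up increase minus
savings in the four inequalities \eqref{eq:swap}. The sum is always at most
$1+1+2+2=6$. Now let $x\notin Q_u$, say with $h_p=h_u-1$. The swap of $y$ to
$p$ contributes $-1$. The swap of $v$ to $q$ contributes at most $0$, since
$h_v=h_u+2$ on $A(v,y)$. The swap of $v$ to $p$ contributes $h_u-h_v\leq0$. The
swap of $y$ to $q$ contributes at most $1$, and it is positive only on
$A(y,u)$, where $h_u-h_v\leq-1$. So the sum is at most $-1$ outside $Q_u$. Its
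mean is non-negative, and the claim follows.

For $u'\in X_1$ with out-neighbors $p',q'$, say that $u'$ \emph{excludes} the
vertices of $B_{u'}\cup B_{p'}\cup B_{q'}$. Each $u'$ excludes $O(k^2/\eps^2)$
vertices $u$ with $k(u)\leq k$. By a greedy choice, it suffices to find an
absolute constant $m$ for which there are no $m$ members of $X_1$ such that
none excludes another. Suppose that such members exist. We may assume that
$\delta$ is much smaller than $1/m^2$.

Let $u,u'$ be two of them and let $z\in\{u',p',q'\}$. If $u$ replaces both of
its arcs by an arc to $z$, it keeps its incoming arcs. Hence
$a\leq1+\E\min(g_u,h_z)+2\eps-D(u)$, and so
\begin{equation}\label{eq:anchor}
  \Pr(g_u<h_z)\leq\E(h_z-g_u)^+\leq D(z)-D(r)+3\eps .
\end{equation}
On $P_u\cap P_{u'}$, unless $x\in\{u,u'\}$, we have $g_u<h_{u'}$ or
$g_{u'}<h_u$. So this event is negligible by \eqref{eq:anchor}. It follows that
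the $m$ probabilities $\Pr(P_u)$ sum to at most $2$. Keep ten members with
$\Pr(P_u)=O(1/m)$.

For each of them, $h_p+h_q\leq2h_u+2$ always holds. Outside $P_u$ we have
$h_p+h_q\leq2h_u$, with equality only if $\max(h_p,h_q)=h_u+1$. Since
$D(p),D(q)\geq D(r)\approx D(u)$, both $D(p)$ and $D(q)$ are $D(r)+O(1/m)$, and
$\max(h_p,h_q)=h_u+1$ with probability $1-O(1/m)$. Now \eqref{eq:anchor} with
$z=p'$ and $z=q'$ gives $\Pr(g_u\leq h_{u'})=O(1/m)$ for any two of the ten. As
before, this implies $\Pr(Q_u\cap Q_{u'})=O(1/m)$. By the claim,
$10/7\leq1+O(1/m)$, which is false for large $m$.
\end{proof}

If there are connectors, let $\rho$ be a connector minimizing
$D(\rho)+2w(\rho)$. Otherwise let $\rho=r$. In both cases
$D(\rho)\leq D(r)+3\eps$. The \emph{level} of a vertex is $\ell(v)=d(\rho,v)$,
and $L$ denotes the largest level. In the next proof one player copies the
strategy of another, a change that also appears in \cite[Section~1.4]{ABGL}.

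\begin{lemma}\label{lem:forest}
Let two partners both have level at least $2$. They can be named $v$ and $b$ so
that $\ell(b)=\ell(v)+2$, and the only neighbor of $b$ of lower level is a
connector between $v$ and $b$.
\end{lemma}

\begin{proof}
Let $u$ be a connector between them. Then $\ell(u)\geq3$. Suppose that no
vertex has $u$ as its only neighbor of lower level. Then deleting $u$ changes
no other distance from $\rho$. Let $u$ replace its arcs by arcs to the two
neighbors of $\rho$. Its new distance to $x\notin\{u,\rho\}$ is at most
$h_\rho$, and its new distance to $\rho$ is $2$. Hence
$D(u)\leq D(\rho)+2w(\rho)-3w(u)$, contrary to the choice of $\rho$.

So $u$ is the only lower neighbor of one of its two neighbors. The other one is
the lower neighbor of $u$.
\end{proof}

In the situation of the lemma we call $v$ the \emph{parent} of $b$, and $b$ a
\emph{child} of $v$. From now on these words refer to partners only. A node has
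at most one parent. If it has one, none of its direct neighbors has a lower
level. Moreover,
\begin{equation}\label{eq:children}
  \text{if $\ell(v)\geq2$, all but at most one of the partners of $v$ are its
  children.}
\end{equation}
Indeed, a node with a parent has level at least $4$, so it has no partner of
level $1$. No node is a partner of both neighbors of $\rho$, by
Lemma~\ref{lem:partners}(iii).

Call a node $v$ \emph{light} if $v$ and its adjacent connectors have total
weight at most $\eps/k(v)$. These total weights sum to at most $2$, so the
nodes that are not light form a thin set. Let $X$ consist of these nodes, the
sets $B_r$, $X_0$ and $X_1$, and the two neighbors of $\rho$ if $\rho$ is a
connector. Then $X$ is a thin set of nodes. A node is \emph{regular} if neither
it nor any of its in-neighbors lies in $X$.

By these definitions, a regular node $v$ owns at most one arc. As $v$ is light,
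outside a negligible event some direct neighbor $z$ has $h_z=h_v-1$, or some
partner $z$ has $h_z=h_v-2$. We say that such a $z$ \emph{leads} from $v$. In
the next two proofs, all statements about $x$ are meant outside a negligible
event.

Two kinds of regular nodes need special care. Both own one arc. A node of
\emph{type~I} has exactly two partners and no direct in-neighbor. A node of
\emph{type~II} has exactly one partner and exactly one direct in-neighbor.

\begin{lemma}\label{lem:degree}
A regular node $v$ has at least three direct neighbors and partners in total.
If $v$ has type~II, then its direct in-neighbor has no partner.
\end{lemma}

\begin{proof}
Suppose that $v$ has no partner and only two neighbors $p,q$. We may assume
that $p$ owns $(p,v)$. The swap of this arc to $q$ saves $1$ on $A(p,v)$ unless
$x=v$, so $\Pr(A(p,v))\leq2w(v)$. As in Lemma~\ref{lem:move}, $p$ and $q$ are
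within distance $2k(v)$ in $H-v$. Thus selling $(p,v)$ costs at most
$4k(v)w(v)\leq4\eps<a$, a contradiction.

Now let $v$ have a partner $b$, and let $U$ be the event $h_b=h_v+2$. On $U$,
some direct neighbor or partner other than $b$ leads from $v$. By
Lemma~\ref{lem:partners}(ii) it is not always the same one. This proves the
first claim.

Let $v$ have type~II, with direct in-neighbor $p$ and out-neighbor $q$. Put
$A=A(p,v)$ and $t_z=h_z-h_v$. On $U$, one of $t_p,t_q$ equals $-1$. By
Lemma~\ref{lem:partners}(ii), $U$ therefore splits into the cases
$(t_p,t_q)=(1,-1)$ and $(-1,1)$, each of probability $\approx1/4$. The swap of
$(p,v)$ to $q$ has savings $\gtrsim1/4$ and increase
$\lesssim\Pr(A\setminus U)$. The swap to $b$ has savings
$\gtrsim2\Pr(A\setminus U)$ and increase $\lesssim2\Pr(A\cap U)$. Hence
$\Pr(A)\gtrsim1/2$, and $p$ has no partner by Lemma~\ref{lem:partners}(iv).
\end{proof}

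\begin{lemma}\label{lem:typeI}
Let $y$ have type~I, and let $b$ be a regular partner of $y$ with at most
$3/\delta$ partners. Then $b$ has at least two direct neighbors. If it has
exactly two, then $b$ has at least three partners, and no direct in-neighbor of
$b$ has a partner.
\end{lemma}

\begin{proof}
Let $c$ be the other partner of $y$, and let $q$ be the out-neighbor of $y$.
Define events by the value of $(h_b-h_y,\ h_c-h_y)$:
\[
  F_1:(2,2),\qquad F_2:(-2,-2),\qquad F_+:(-2,2),\qquad F_-:(2,-2).
\]
Put $F_0=F_1\cup F_2$. On $F_1$ we have $h_q=h_y-1$. Apply
Lemma~\ref{lem:partners}(ii) to the partners $y,b$. With $z=c$ it gives
$\Pr(F_1)\gtrsim\Pr(F_-)$, and with $z=q$ it gives the reverse. So all four
events have probability $\approx1/4$, and $M(b,c)\approx-1$.

Write $t_z=h_z-h_b$. Then $t_c$ equals $4$, $0$ and $-4$ on $F_+$, $F_0$ and
$F_-$, respectively. By \eqref{eq:pair} we have $M(z,c)\gtrsim M(b,c)$. For
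$d(b,z)\leq3$ this yields
\begin{equation}\label{eq:tight}
  \E[t_z;F_+]+\E[\min(t_z,0);F_0]\gtrsim0 .
\end{equation}
By Lemma~\ref{lem:partners}(iii), all partners $e$ of $b$ have $h_e=h_y$ on
$F_+\cup F_-$. Here the exceptional event has probability
$O(\eps/\delta)=O(\delta)$. So on $F_+$ a direct neighbor leads from $b$, and
by \eqref{eq:tight} there are at least two direct neighbors.

Assume that there are exactly two, $p$ and $s$. By \eqref{eq:tight}, $F_+$
splits into the cases $(t_p,t_s)=(1,-1)$ and $(-1,1)$, each of probability
$\approx1/8$, and $t_p,t_s\geq0$ on $F_0$. On $F_2$, therefore, a partner other
than $y$ leads from $b$. Suppose that $b$ has only one partner $e\neq y$. Then
$h_e=h_y-4$ on $F_2$. Also $h_e=h_y$ on $F_+\cup F_-$, and $h_q=h_y-1$ on
$F_1$. Hence $M(q,e)\lesssim-5/4$, contrary to \eqref{eq:pair}. So $b$ has at
least three partners.

Finally, suppose that $p$ owns $(p,b)$ and has a partner $p'$. Put $A=A(p,b)$,
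and note that $t_p=1$ on $A$. The path of length $4$ from $b$ through $y$ to
$c$ is shortest, as $F_+$ shows, and it avoids $p$. The swap of $(p,b)$ to $c$
gives
\[
  \tfrac12\lesssim\E[t_p+3;F_-]\lesssim4\Pr(A\cap F_+)\lesssim\tfrac12 .
\]
Thus $t_p=-1$ on $F_-$, and $\Pr(A\cap F_+)\approx1/8$. By
Lemma~\ref{lem:partners}(i), $\E t_p\approx0$. So $F_0$ splits into the cases
$t_p=0$ and $t_p=1$, each of probability $\approx1/4$. The swap of $(p,b)$ to
$s$ has savings $\gtrsim1/8$ and increase $\lesssim\Pr(A\cap F_0)$. Hence
$\Pr(A)\gtrsim1/4$.

The inequalities of Lemma~\ref{lem:partners}(iv) for the partners $p,p'$ are
therefore tight. That is, $\Pr(A)\approx1/4$, and the event $h_{p'}=h_p+2$ is
contained in $A\cup\{t_p=-1\}$. So $\Pr(A\cap F_0)\approx1/8$, and
$t_{p'}=t_p-2$ on $F_0\setminus A$. It follows that
\[
  \E[\min(t_{p'},0);F_0]\lesssim-2\cdot\tfrac14-\tfrac18=-\tfrac58,
  \qquad
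  \E[t_{p'};F_+]\leq\E[t_p+2;F_+]\approx\tfrac12 .
\]
This contradicts \eqref{eq:tight} for $z=p'$.
\end{proof}

Before counting, we bound the influence of vertices that own many arcs.

\begin{lemma}\label{lem:many}
The vertices that own at least three arcs have level at most $0.99L$, and they
own $O(L^2)$ arcs in total.
\end{lemma}

\begin{proof}
If $\rho$ sells an arc $e$, only its distances to $T_\rho(e)$ grow. They grow
by at most $3L$, since $H-\rho$ is connected. So $\rho$ owns $O(L)$ arcs.

Let $u$ have level $j\geq1$, and let $S$ be any three of its arcs. By
Lemma~\ref{lem:move},
\[
  2a\leq1+3\eps+7(L-j)\sum_{e\in S}w(T_\rho(e)).
\]
So $j<L$, and some $e\in S$ has $w(T_\rho(e))\geq1/(25(L-j))$. By
\eqref{eq:buy} we have $j\cdot w(T_\rho(e))\leq2$. Hence $j\leq50(L-j)$, which
gives $j\leq0.99L$. Moreover, all but at most two arcs of $u$ satisfy
$w(T_\rho(e))\geq1/(25L)$, and there are at most $25L$ such arcs on each level.
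\end{proof}

Put $\lambda=1+\delta$ and $W(v)=\lambda^{\ell(v)}$. For a set $Y$ of vertices
let $W(Y)=\sum_{v\in Y}W(v)$. Let $N$ be the set of nodes.

\begin{lemma}\label{lem:count}
$\delta\,W(N)=O\bigl(W(X)+L^2\lambda^{0.99L}\bigr)$.
\end{lemma}

\begin{proof}
Every node $v$ makes the following payments, in units of $W(v)$.
\begin{itemize}
\item To each out-neighbor it pays $1$ if $v$ has a partner, and $2-2.1\delta$
if it has none.
\item To its parent, if any, it pays $1.2\delta$ if $v$ has type~I,
$1-2.2\delta$ if $v$ has type~II, and $1-0.5\delta$ otherwise.
\end{itemize}
We show that every regular node $v$ receives at least $\delta W(v)/20$ more
than it pays. We compute in units of $W(v)$, omit terms $O(\delta^2)$, and find
a surplus of at least $0.1\delta$ in each case.

If $v$ has no partner, it has at least two direct in-neighbors by
Lemma~\ref{lem:degree}. Their levels are at least $\ell(v)-1$. So $v$ receives
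at least $2-2\delta$ and pays at most $2-2.1\delta$.

Next let $v$ have a parent. Then $v$ pays at most $2-0.5\delta$. From each
direct in-neighbor it receives at least $1$, and at least $2-2.1\delta$ if that
in-neighbor has no partner. A child lies two levels higher. So $v$ receives
$1.2\delta$ from a child of type~I, $1-0.2\delta$ from a child of type~II, and
$1+1.5\delta$ from any other child. We use \eqref{eq:children} to count
children.
\begin{enumerate}
\item Let $v$ have type~I. It has a child, which has neither type by
Lemma~\ref{lem:typeI}. So $v$ receives at least $1+1.5\delta$ and pays
$1+1.2\delta$.
\item Let $v$ have type~II. By Lemma~\ref{lem:degree} it receives at least
$2-2.1\delta$, and it pays $2-2.2\delta$.
\item Let $v$ have a child of type~I. If $v$ has more than $3/\delta$ partners,
it receives at least $3$. If it has two direct in-neighbors, it receives at
least $2$. Otherwise, by Lemma~\ref{lem:typeI}, it has a direct in-neighbor
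without a partner and at least two children. It then receives at least
$2-2.1\delta+2.4\delta$.
\item In the remaining case, $v$ has at least two direct in-neighbors and
children in total, by Lemma~\ref{lem:degree} and the definition of the types.
So it receives at least $2-0.4\delta$.
\end{enumerate}
Finally let $v$ have a partner but no parent. Then it pays at most $1$. The
same four cases apply, except that the receipts from in-neighbors may be
smaller by a factor $\lambda$. So $v$ receives at least $1+1.5\delta$.

The total surplus of the regular nodes is paid by the other nodes. These are
the members of $X$ and their out-neighbors. By Lemma~\ref{lem:many}, both their
total $W$-value and their total payments are $O(W(X)+L^2\lambda^{0.99L})$. The
lemma follows.
\end{proof}

We can now prove the main results.

\begin{theorem}\label{thm:structure}
There are absolute constants $\eps_0>0$ and $C$ such that the following holds
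for $\alpha\geq(1-\eps_0)n$. In every biconnected component $H$ of a Nash
equilibrium, all but at most $C$ vertices have degree two in $H$ and buy both
of these edges. In particular, $\diam(H)\leq2C$, and every cycle has length at
most $2C$.
\end{theorem}

\begin{proof}
Suppose that $\diam(H)\geq6/\delta$. For every integer $j$, apply
Lemma~\ref{lem:thin} to the members of $X$ of level at least $j$. This gives
\[
  |\{v\in X:\ell(v)\geq j\}|\leq\delta^3\,|\{v\in N:\ell(v)\geq j-1/\delta\}| .
\]
Multiply by $\lambda^j-\lambda^{j-1}$ and sum over all integers $j$. We obtain
\[
  W(X)\leq\delta^3\lambda^{1/\delta}W(N)\leq3\delta^3W(N).
\]
As $\delta$ is small, Lemma~\ref{lem:count} now gives
$\delta W(N)=O(L^2\lambda^{0.99L})$. Some node has level at least $L-1$, so
$\lambda^{0.01L}=O(L^2/\delta)$. This bounds $L$ in terms of $\delta$.

In all cases, therefore, $\diam(H)$ is bounded in terms of $\delta$. Since
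$k(u)\leq\diam(H)$ and $X$ is thin, $|X|$ is bounded as well. By
Lemma~\ref{lem:count}, $|N|\leq W(N)\leq C$ for a constant $C\geq2$ that
depends only on $\delta$. All other vertices are connectors. The last statement
holds because no two connectors are adjacent.
\end{proof}

\begin{theorem}\label{thm:poa}
For $\alpha\geq(1-\eps_0)n$, with $\eps_0$ as in Theorem~\ref{thm:structure},
the price of anarchy is bounded by an absolute constant.
\end{theorem}

\begin{proof}
For $\alpha>2n$ this follows from \cite{DV24,FLMPS}. Let $\alpha\leq2n$, and
suppose that an equilibrium $G$ has two vertices at distance more than $2C+12$.
By Theorem~\ref{thm:structure}, some cut vertex $v$ separates them and has
distance at least $6$ from both. One of the two lies in a component of $G-v$
with at most $n/2$ vertices. An edge to $v$ would save it at least
$5n/2>\alpha$. Hence $\diam(G)\leq2C+12$.

To bound the number of edges we argue as in \cite{MS}. Take a BFS tree of $G$
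rooted at a player of least usage cost. A player that owns three edges outside
the tree could replace them by an edge to the root, saving $2\alpha>n$ and
losing at most $n$. So $G$ has fewer than $3n$ edges. Its social cost is at
most $(2C+18)n^2$, and the minimum social cost is at least $n(n-1)$.
\end{proof}

\section{Small components and the tree conjecture}

For $\alpha\geq n$ the number of connectors is bounded too. This proves
Conjecture~1 of \cite{AM19}.

\begin{theorem}\label{thm:size}
For $\alpha\geq n$, every biconnected component of a Nash equilibrium has at
most $2C$ vertices.
\end{theorem}

\begin{proof}
Suppose that a connector $u$ is a leaf of $T_r$, and let it replace both of its
arcs by an arc to $r$. It saves $a\geq1$. By Lemma~\ref{lem:move}, its usage
cost grows by at most $1+D(r)-2w(u)-D(u)<1$, a contradiction. So every
connector is the immediate predecessor in $T_r$ of some node. Hence there are
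at most $C$ connectors.
\end{proof}

This gives a finite version of the computer-aided approach of \cite{MMM}. Let
$H$ be an oriented biconnected graph with at least three vertices. For a vertex
$v$ and a set $S\subseteq V(H)\setminus\{v\}$, let $d_{v,S}$ be the distance
after the arcs of $v$ are replaced by arcs to $S$. Consider the following
conditions on a real variable $\alpha$ and on integer variables $m_u\geq1$, one
for each vertex $u$:
\begin{align}
  \alpha\deg^+(v)+\sum_u m_u\,d(v,u)&\leq\alpha|S|+\sum_u m_u\,d_{v,S}(v,u),
  \label{eq:ilp1}\\
  \sum_u m_u\,(d(v,u)-d(z,u))^+&\leq\alpha\qquad\text{if }m_v\geq2 .
  \label{eq:ilp2}
\end{align}
Here $v$ and $z$ range over all vertices, and $S$ ranges over the sets that
keep the graph connected. Once we fix which $m_v$ equal $1$, this is a
mixed-integer linear system.

\begin{coro}\label{cor:finite}
Let $\alpha\geq n$. A non-tree Nash equilibrium with $n$ players and price
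$\alpha$ exists if and only if \eqref{eq:ilp1} and \eqref{eq:ilp2} have a
solution with $\sum_u m_u=n$ for some $H$ with at most $2C$ vertices. Thus the
tree conjecture is equivalent to the infeasibility of a computable finite list
of mixed-integer linear systems.
\end{coro}

\begin{proof}
Given such an equilibrium, take a biconnected component $H$ containing a cycle
and put $m_u=n\,w(u)$. By Theorem~\ref{thm:size}, $H$ has at most $2C$
vertices. Condition \eqref{eq:ilp1} holds because $v$ cannot improve. If
$m_v\geq2$, then $v$ has a neighbor in $G$ outside $H$. Condition
\eqref{eq:ilp2} holds because this neighbor does not gain by an edge to $z$.

Conversely, given a solution, let each vertex $v$ of $H$ buy edges to $m_v-1$
new leaves. These edges cannot be sold without disconnecting the graph.
Consider a strategy change that buys an edge to a leaf of another vertex $z$.
If the buyer is then adjacent to $z$, the edge can be dropped without loss.
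Otherwise it can be redirected to $z$ without loss. So it suffices to consider
new edges to vertices of $H$. The vertices of $H$ cannot improve, by
\eqref{eq:ilp1}. A leaf owns nothing, and each new edge saves it at most
$\alpha$, by \eqref{eq:ilp2}.

For the last statement, add the condition $\alpha>\sum_u m_u$ to each system,
and note that all constants in our proofs are computable.
\end{proof}

We have not tried to optimize $\eps_0$, and Lemma~\ref{lem:thin} forces it to
be very small. It remains open how far below $n$ the conclusions of
Theorems~\ref{thm:structure} and~\ref{thm:poa} extend. The bound of two arcs in
Lemma~\ref{lem:two} needs only that $\alpha/n$ stays above $1/2$ by a fixed
margin, so it is natural to ask whether they hold in that whole range.

\end{document}
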